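# A Short Proof of Two Theorems on the Variance of a Dirichlet Process

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $V_\alpha$ be the variance of a Dirichlet process on $\mathbb R$ with parameter $\alpha$, assumed almost surely finite, and let $Z$ have law $\alpha/\alpha(\mathbb R)$. Epifani, Guglielmi and Melilli showed that $V_\alpha$ has a moment generating function near the origin exactly when $Z^2$ has one. They also identified the support of $V_\alpha$ as $[0,d^2/4]$, where $d$ is the diameter of the support of $\alpha$, or as $[0,\infty)$ if $d=\infty$. We prove both theorems in full generality, in a few lines each, by computing the mean and the variance after one step of stick-breaking. All auxiliary identities are proved in the paper.

**Mathematics Subject Classification:** 60G57, 60E10, 62F15

**Keywords:** Dirichlet process, Moment generating function, Random variance, Stick-breaking, Support of a distribution

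## 1 Introduction

This paper is concerned with the variance $V_\alpha$ of a Dirichlet process $P_\alpha$ on the real line, whenever this functional is almost surely finite. To approximate the law of $V_\alpha$ from its moments, one wants to know that the moments determine the law, and on which set the law lives. Epifani, Guglielmi and Melilli [6] devote a theorem to each point. Their main result, Theorem 3.1, says that $V_\alpha$ has a finite exponential moment exactly when $Z^2$ does, where $Z$ is drawn from the normalized parameter. Their Theorem 3.5 finds the support of $V_\alpha$. Our purpose is to give simpler proofs of both.

The law of $V_\alpha$ has mostly been studied by analytic methods; see [3], [13] and, for recent transform and inversion formulas that also cover the Pitman–Yor process, [4]. The only earlier proofs of the two theorems known to us are those of [6]. They rest on a distributional equation from [5], which links $V_\alpha$ to the squared difference of two independent Dirichlet means. That equation comes from a moment formula in [3], and its form depends on whether $\alpha(\mathbb R)$ exceeds $1/2$. The first theorem further requires a root test on moments, a symmetrization inequality and a lemma of [5] on Dirichlet means. The second requires three lemmas, the weak support of $P_\alpha$ and two truncation arguments.

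None of this is needed here. We split one atom off $P_\alpha$ and write down the mean and variance of the resulting mixture. Dropping a nonnegative term from this formula gives the harder half of the first theorem, and Jensen's inequality gives the other half. Applying the formula twice to points of the support gives the second theorem.

The ingredients are known. The splitting identity is Sethuraman's [14]; see [11] for its relation to Ferguson's conjugacy theorem [8]. The associated recursion was used to study and simulate functionals of $P_\alpha$ in [7], [9] and [10]. Comparing a Dirichlet mean with its base distribution by convexity is standard; see [12]. In the theory of the equation $X\overset{d}{=}AX+B$, it is usual to compare the exponential moments of $X$ with those of $B$, and to use the invariance of the support under the random maps; see [1] and [2]. Two-point distributions already supply the values in the support in Lemma 3.4 of [6]. Our contribution is to observe that these devices, applied to the pair formed by the mean and the variance, prove both theorems directly.

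Section 2 fixes the notation and proves the splitting identity. Section 3 contains the two theorems, and Section 4 some final comments.

## 2 Background on the Dirichlet process

Let $\alpha$ be a Borel measure on $\mathbb R$ with total mass $c\in(0,\infty)$, and put $\alpha_0=\alpha/c$. A random probability measure $P_\alpha$ is a *Dirichlet process* with parameter $\alpha$ if its masses on each finite Borel partition $(A_1,\dots,A_n)$ have the Dirichlet law $\mathrm{Dir}(\alpha(A_1),\dots,\alpha(A_n))$, where $\alpha$-null cells receive mass zero. These distributions determine the law of $P_\alpha$.

Throughout, $\theta\sim beta(1,c)$ and $Z\sim\alpha_0$, and $\theta$, $Z$, $P_\alpha$ are independent. Since $\mathsf E(P_\alpha(A))=\alpha_0(A)$, monotone convergence gives

$$
\mathsf E\int g(x)\,P_\alpha(dx)=\mathsf E(g(Z))\qquad\text{for every Borel } g\ge 0. \tag{1}
$$

We study the mean and the variance

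$$
\Gamma_\alpha=\int x\,P_\alpha(dx),\qquad V_\alpha=\int x^2\,P_\alpha(dx)-\Gamma_\alpha^2 .
$$

Our only assumption is that $V_\alpha$ is defined, that is, $\int x^2P_\alpha(dx)<\infty$ almost surely. This is the setting of [6]. It is equivalent to $\int\log(1+|x|)\,\alpha(dx)<\infty$ (see [7]), but we do not use that criterion.

The next lemma is from [14]. We include its standard proof.

**Lemma 2.1** *The random measure $\theta\delta_Z+(1-\theta)P_\alpha$ has the same law as $P_\alpha$.*

*Proof.* Fix a finite Borel partition. Its $\alpha$-null cells have mass zero under both measures almost surely, so we discard them. Call the remaining cells $A_1,\dots,A_n$; the case $n=1$ is trivial. Put $a_j=\alpha(A_j)$ and $a=(a_1,\dots,a_n)$, and let $e_j$ be the $j$-th unit vector.

Take independent unit-scale gamma variables $G_0,G_1,\dots,G_n$ with shapes $1,a_1,\dots,a_n$. Write $G=(G_1,\dots,G_n)$ and $T=G_1+\dots+G_n$. Then $G/T\sim\mathrm{Dir}(a)$ is independent of $G_0/(G_0+T)\sim beta(1,c)$. So, given $Z\in A_j$, the masses of $\theta\delta_Z+(1-\theta)P_\alpha$ on the cells are distributed as

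$$
\frac{G_0}{G_0+T}\,e_j+\frac{T}{G_0+T}\,\frac GT=\frac{G+G_0e_j}{T+G_0}\sim\mathrm{Dir}(a+e_j).
$$

The density of $\mathrm{Dir}(a+e_j)$ at $x$ is $cx_j/a_j$ times that of $\mathrm{Dir}(a)$. Since $\sum_jx_j=1$, averaging with the weights $\mathsf P(Z\in A_j)=a_j/c$ gives $\mathrm{Dir}(a)$. □

## 3 The two theorems on $V_\alpha$

If a probability measure $p$ has mean $m$ and variance $v$, and $0\le s\le1$, then $s\delta_z+(1-s)p$ has second moment $sz^2+(1-s)(v+m^2)$. Its mean and variance are therefore the two coordinates of

$$
\Phi(s,z,m,v):=\Big(sz+(1-s)m,\;\;(1-s)v+s(1-s)(z-m)^2\Big).
$$

By Lemma 2.1,

$$
(\Gamma_\alpha,V_\alpha)\overset{d}{=}\Phi(\theta,Z,\Gamma_\alpha,V_\alpha),\qquad\text{with }\theta,\ Z,\ (\Gamma_\alpha,V_\alpha)\text{ independent.} \tag{2}
$$

We begin with Theorem 3.1 of [6]. For a nonnegative random variable $X$, write $M_X(t)=\mathsf E(e^{tX})$. To say that $M_X$ *exists* means that it is finite near the origin or, equivalently, at some $t>0$.

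**Theorem 3.1** *$M_{V_\alpha}$ exists if and only if $M_{Z^2}$ exists.*

*Proof.* Let $t>0$. Since $V_\alpha\le\int x^2P_\alpha(dx)$, Jensen's inequality and (1) give

$$
M_{V_\alpha}(t)\le\mathsf E\int e^{tx^2}P_\alpha(dx)=M_{Z^2}(t).
$$

This proves the "if" part.

Conversely, suppose that $M_{V_\alpha}(t)<\infty$. Dropping the nonnegative term $(1-\theta)V_\alpha$ from the second coordinate of (2), we get

$$
\mathsf E\Big(e^{t\theta(1-\theta)(Z-\Gamma_\alpha)^2}\Big)\le M_{V_\alpha}(t)<\infty .
$$

As $Z$ is independent of $(\theta,\Gamma_\alpha)$, Fubini's theorem shows that $\mathsf E\big(e^{ts(1-s)(Z-m)^2}\big)<\infty$ for almost every value $(s,m)$ of $(\theta,\Gamma_\alpha)$. Fix such a value with $0<s<1$, and put $u=ts(1-s)>0$. Since $Z^2/2\le(Z-m)^2+m^2$,

$$
M_{Z^2}(u/2)\le e^{um^2}\,\mathsf E\big(e^{u(Z-m)^2}\big)<\infty .\qquad\square
$$

REMARK **3.2** If one sets $V_\alpha=+\infty$ when $\int x^2P_\alpha(dx)=\infty$, Theorem 3.1 holds for every $\alpha$. Indeed, each of its two conditions forces $\int x^2P_\alpha(dx)<\infty$ almost surely: the first trivially, and the second by (1).

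We turn to Theorem 3.5 of [6]. Write $S(\cdot)$ for the support of a measure or of a random vector, that is, the closed nonempty set of points whose open neighbourhoods all have positive mass. Two facts follow at once from this definition: $S(X,Y)=S(X)\times S(Y)$ when $X$ and $Y$ are independent, and $g(S(X))\subseteq S(g(X))$ when $g$ is continuous.

**Theorem 3.3** *If $S(\alpha)$ is bounded, with minimum $\sigma$ and maximum $\tau$, then $S(V_\alpha)=[0,(\tau-\sigma)^2/4]$. If $S(\alpha)$ is unbounded, then $S(V_\alpha)=[0,\infty)$.*

*Proof.* Let $K=S(\Gamma_\alpha,V_\alpha)$. The map $\Phi$ is continuous and $S(\theta)=[0,1]$, so (2) and the two facts above give

$$
\Phi\big([0,1]\times S(\alpha)\times K\big)\subseteq K. \tag{3}
$$

Take $x,y\in S(\alpha)$ and any $(m,v)\in K$. By (3), the point $\Phi(1,x,m,v)=(x,0)$ lies in $K$. By (3) again, so does $\Phi(s,y,x,0)$ for every $s\in[0,1]$. Its second coordinate $s(1-s)(y-x)^2$ thus belongs to $S(V_\alpha)$. Letting $s$ vary,

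$$
[0,(y-x)^2/4]\subseteq S(V_\alpha)\qquad\text{for all }x,y\in S(\alpha). \tag{4}
$$

Since $V_\alpha\ge0$, this settles the unbounded case.

In the bounded case, (4) with $x=\sigma$ and $y=\tau$ gives one inclusion. For the other, $P_\alpha([\sigma,\tau])=1$ almost surely by (1), and hence

$$
0\le V_\alpha\le\int\Big(x-\frac{\sigma+\tau}{2}\Big)^2P_\alpha(dx)\le\frac{(\tau-\sigma)^2}{4}\qquad\text{almost surely.}\qquad\square
$$

## 4 Concluding remarks

The proofs do not distinguish between values of $c$, or between atomic and diffuse parameters. They also involve no approximation of $\alpha$, which avoids a delicate point. The truncation argument in [6] needs a positive lower bound on a tail probability of the truncated variances, uniform in the truncation level, and knowing the support of each truncated variance does not by itself give such a bound.

The proof of Theorem 3.1 works equally for any convex nondecreasing $\varphi:[0,\infty)\to[0,\infty)$ in place of the exponential. In the last step one uses $\varphi(uZ^2/4)\le\varphi(u(Z-m)^2)+\varphi(um^2)$, which follows from $Z^2\le4\max\{(Z-m)^2,m^2\}$. Thus $\mathsf E(\varphi(tV_\alpha))$ is finite for some $t>0$ if and only if $\mathsf E(\varphi(tZ^2))$ is finite for some $t>0$. In particular, for real $r\ge1$, $\mathsf E(V_\alpha^r)<\infty$ if and only if $\mathsf E(|Z|^{2r})<\infty$.

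Finally, the beta law enters Section 3 only through $S(\theta)=[0,1]$, and (1) can be recovered by taking expectations in the identity of Lemma 2.1. Both theorems therefore hold for any random probability measure $P$ with almost surely finite second moment such that $P\overset{d}{=}\theta\delta_Z+(1-\theta)P$, where $\theta$, $Z\sim\alpha_0$ and $P$ are independent and $S(\theta)=[0,1]$.
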